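\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Sharp Bias Bounds for Poisson Regression\\ Using Weighted Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim's minimum distance estimator for Poisson regression sees the responses only through a few histograms, weighted by fixed functions of the predictors. This paper finds the order of the smallest asymptotic maximum bias attainable from $J$ such histograms, over all bounded weights and all ways of using them. We assume that the $m$ predictors have a known density bounded above and below on a cube, that the parameter set is compact and convex with one slope of known sign, and that $J\ge m+1$. For mean counts of order $\La\ge1$ and a small fraction $\eps$ of Huber contamination, the answer is $\eps\La^{-1/2}$ when $m=1$, which is also the unrestricted optimum. One must add $\eps J^{-1/2}\La^{-1/4}+\eps^2/J$ when $m=2$, and $\eps J^{-1/(m-1)}$ when $m\ge3$. For Kim's choice $J=m+1$, the same rates hold when only the responses are contaminated. With three or more predictors, the method therefore loses a factor of order $\sqrt\La$ that no change of weights or distance can recover.
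\end{abstract}

\section{Introduction}
A Poisson count with mean $\La$ has relative standard deviation $\La^{-1/2}$. Large counts therefore make a log-linear model more precise, and they make outliers easier to recognize. If a fraction $\eps$ of the sample is arbitrary, the best estimators of the regression parameter have bias of order $\eps\La^{-1/2}$.

\cite{Kim} proposed a minimum distance (MD) estimator for Poisson regression, studied its asymptotic normality, and argued from its influence function that it is robust. His distance function contains a matrix of weights, which the user is free to choose. It may be built from the probability mass function (pmf) or from the distribution function (df). We ask how much robustness can be gained from these choices, from any other distance, or from more columns of weights.

All these variants have one feature in common: the responses are first reduced to $J$ weighted histograms $k\mapsto\sum_i d_{ij}\I(Y_i=k)$, $1\le j\le J$, which do not involve the parameter. We show that, with $m$ predictors and an intercept, the best bias available after this reduction has order
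\begin{equation}\label{eq:rate}
r(\eps,J):=\frac{\eps}{\sqrt\La}+
\begin{cases}
0,& m=1,\\[2pt]
\dfrac{\eps}{J^{1/2}\La^{1/4}}+\dfrac{\eps^2}{J},& m=2,\\[10pt]
\dfrac{\eps}{J^{1/(m-1)}},& m\ge3.
\end{cases}
\end{equation}
Here bias means the maximum bias of a functional under Huber contamination, $\eps$ is small, and $J\ge m+1$. The design has a known density bounded above and below on a cube, and the parameter ranges over a compact convex set on which one slope is positive.

For the $m+1$ columns used by Kim, the three rates are
\[
\eps\La^{-1/2},\qquad \eps\La^{-1/4}+\eps^2,\qquad \eps .
\]
They remain sharp when only the responses are contaminated, and Kim's own pmf criterion then attains them with explicit weights. Fixed smooth weights on a uniform design have bias at least of order $\eps$. Thus the loss can be repaired fully with one predictor, partly with two, and not at all with three or more. Under Huber contamination, the unrestricted rate requires of the order of $\La^{(m-1)/2}$ histograms.

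Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:setup} gives the setup. Sections \ref{sec:nearby} and \ref{sec:lower} prove the lower bounds. Section \ref{sec:cluster} shows that Kim's pmf criterion must be recentered when the predictors can be contaminated. Section \ref{sec:upper} constructs the optimal weights and ends with the main result, Theorem \ref{thm:main}.

\section{MD estimation and its maximum bias}
\subsection{The distance function and earlier work}\label{sec:lit}
Weighted empirical distance functions for linear regression are developed in \citet[Chapter 5]{Koul}. There the empirical process is formed from residuals, so it is recomputed at each parameter value. \cite{Kim} forms it from the raw counts and moves the parameter into the centering. This change is the source of the loss studied here. With weights linear in the predictors, the resulting summary is essentially that of sliced inverse regression \citep{Li}.

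Maximum bias was introduced by \cite{Huber}. The standard lower bound exhibits two parameters whose contamination neighborhoods intersect; see \cite{DL}, \cite{HS} and \cite{CGR}. \cite{DL} also showed that an MD functional is optimal up to a factor of two over neighborhoods defined by its own metric. For a single binomial or Poisson sample, \cite{CLG} determine how the effect of contamination depends on the mean. Robust Poisson regression is studied by \cite{BC}, \cite{ADKS} and \cite{JRBG}, among others, with procedures that use the individual observations. In our setting, intersecting neighborhoods give only the first term of (\ref{eq:rate}). We know of no earlier lower bound for weighted histograms, and of no earlier construction of bias-optimal weights for them.

Our tools are classical. Lemma \ref{lem:avg} is a version of the $L_2$ smoothing estimate for the Radon transform \citep[Chapter II]{Natterer}. Such Fourier averaging is standard in discrepancy theory \citep{BeckChen}, and the square-root cancellation behind our case $m=2$ is that of the checkerboard problem of \cite{Kol}. Averaging projections on an arbitrary subspace is the method of the linear width bound of \cite{Barron}. The determinant maximization in Theorem \ref{thm:lower} adapts the proof of Auerbach's lemma.

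\subsection{Regression setup and contamination}\label{sec:setup}
Let $p=m+1$. For $x\in[0,1]^m$ write $z=(1,x')'$, and write $\beta=(a,b')'\in\R^p$. A prime denotes transposition and a dot denotes differentiation. For a known exposure $\La\ge1$, put
\[
f_k(t):=\frac{(\La e^t)^k\exp(-\La e^t)}{k!},\qquad k=0,1,\dots .
\]
Under $P_\beta$, the predictor $X$ has law $\mu$ on $[0,1]^m$, and $Y$ given $X=x$ has pmf $f_k(\beta'z)$. The parameter lies in a set $\Theta$. We use the following assumptions.
\begin{itemize}
\item[\textbf{(a.1)}] $\Theta$ is compact and convex with nonempty interior, and $b_1>0$ on $\Theta$.
\item[\textbf{(a.2)}] Every cube of side $\La^{-1/2}$ has $\mu$-measure at most $C_0\La^{-m/2}$.
\item[\textbf{(a.3)}] $\mu$ has a density $\varphi$ with $1/C_0\le\varphi\le C_0$ on $[0,1]^m$.
\end{itemize}
Assumption \textbf{(a.3)} implies \textbf{(a.2)}. The latter also allows discrete designs, such as a regular grid of mesh at most $\La^{-1/2}$. Unless stated otherwise, positive constants $c,C$ and those implied by $\asymp$ depend only on $m$, $\Theta$ and $C_0$. Fix $R\ge2$ such that $|\beta'z|\le R$ and $1/R\le|b|\le R$ for all $\beta\in\Theta$ and $x\in[0,1]^m$.

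A \emph{weight function} is a bounded measurable map $d:[0,1]^m\to\R^J$. It may depend on $\mu,\Theta,\La$ and $\eps$. The weighted histograms of a law $P$ of $(X,Y)$ form the array
\[
S_d(P):=\big(\E_P[d_j(X)\I(Y=k)]\big)_{1\le j\le J,\ k\ge0}.
\]
A \emph{histogram functional} is any $\R^p$-valued map $T(P)$ that depends on $P$ only through $S_d(P)$ and the marginal law $P^X$ of $X$. No continuity is required. The leading example is a minimizer, selected by any fixed rule, of
\begin{equation}\label{eq:L}
\cL(\theta;P):=\sum_{j=1}^J\sum_{k=0}^\infty\Big(\E_P\big[d_j(X)\{\I(Y=k)-f_k(\theta'Z)\}\big]\Big)^2 .
\end{equation}
At the empirical law of $n$ observations, with $J=p$ and $d_{ij}=d_j(x_i)$, this is the pmf criterion of \cite{Kim} divided by $n^2$. His df criterion takes cumulative sums in $k$ before squaring. It also defines a histogram functional, as does any other norm of the same array.

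We consider two neighborhoods of $P_\beta$.
\begin{itemize}
\item The Huber neighborhood $\cH_\eps(\beta)$ consists of the laws $(1-\eps)P_\beta+\eps Q$, where $Q$ is any law on $[0,1]^m\times\{0,1,\dots\}$.
\item The response neighborhood $\cR_\eps(\beta)$ consists of the laws with $P^X=\mu$ and conditional pmf $\{1-e(x)\}f_k(\beta'z)+e(x)Q_x(k)$. Here $Q_x$ is any conditional pmf, $0\le e\le1$, and $\int e\,d\mu\le\eps$.
\end{itemize}
Both lie within total variation distance $\eps$ of $P_\beta$. Define
\[
\Bias(T;\cH_\eps):=\sup_{\beta\in\Theta}\ \sup_{P\in\cH_\eps(\beta)}|T(P)-\beta|,
\]
and define $\Bias(T;\cR_\eps)$ likewise.

\begin{rem}
The use of functionals is customary for maximum bias, and here it is also necessary. An exact real sum $\sum_i d_{ij}\I(Y_i=k)$ can encode the entire set $\{i:Y_i=k\}$, and our bounds do not concern procedures that decode it. Corollary \ref{cor:sample} transfers the lower bound to the actual MD estimators.
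\end{rem}

\subsection{Weighted histograms of nearby models}\label{sec:nearby}
We first collect some properties of the Poisson pmf. Write $\wh G(\tau)=\int G(t)e^{-i\tau t}dt$, and let $\cK$ be the set of integers in $[e^{-R}\La/2,\,2e^R\La]$.

\begin{lem}\label{lem:pois}
\begin{itemize}
\item[(i)] For $|t|\le R$, $\sum_k|\dot f_k(t)|\le C\sqrt\La$ and $\sum_{k\notin\cK}|\dot f_k(t)|\le2$.
\item[(ii)] For every $k\ge0$, $\int_{-R}^Rf_k(t)\,dt\le C/\La$.
\item[(iii)] For $k\in\cK$, $|\wh f_k(\tau)|\le C\La^{-1}(1+\tau^2/\La)^{-p}$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\lambda=\La e^t$, so that $\dot f_k=(k-\lambda)f_k$. The first sum in (i) is at most $\sqrt\lambda$ by the Cauchy--Schwarz inequality. Outside $\cK$ we have $|k-\lambda|\ge\lambda/2$, so the second is at most $(2/\lambda)\sum_k(k-\lambda)^2f_k=2$.

For (ii), use $dt=d\lambda/\lambda\le e^Rd\lambda/\La$ and $\int_0^\infty\lambda^ke^{-\lambda}d\lambda=k!$.

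The same substitution gives $|\wh f_k(\tau)|=|\Gamma(k+i\tau)|/k!$ for $k\ge1$. By the product formula for the gamma function,
\[
k|\wh f_k(\tau)|=\prod_{l\ge0}\Big(1+\frac{\tau^2}{(k+l)^2}\Big)^{-1/2}
\le\Big(1+\frac{\tau^2}{9p^2k^2}\Big)^{-pk}
\le\Big(1+\frac{\tau^2}{9p^2k}\Big)^{-p}.
\]
Here we kept the first $2pk$ factors and then used Bernoulli's inequality. Since $k\asymp\La$ on $\cK$, (iii) follows.
\end{proof}

The next lemma says that a fixed weight cannot correlate well with a rapidly oscillating function of $\beta'z$ for most $\beta$. In this section, norms and orthogonality of functions of $x$ refer to $\mu$.

\begin{lem}\label{lem:avg}
Assume \textbf{(a.1)} and \textbf{(a.2)}. Let $G$ be a Schwartz function with $\wh G=0$ near the origin. Then, for all $u\in L_2(\mu)$,
\[
\int_\Theta\Big|\int u(x)G(\beta'z)\,d\mu\Big|^2d\beta
\le C\|u\|_2^2\,\sup_{\tau\ne0}\Big\{|\wh G(\tau)|^2|\tau|^{1-m}(1+\tau^2/\La)^m\Big\}.
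\]
\end{lem}
\begin{proof}
Denote the supremum by $s$, and let $U(\xi)=\int u(x)e^{i\xi'x}d\mu$. As a function of the intercept $a$, the inner integral has Fourier transform $\wh G(\tau)U(\tau b)$. Enlarge $\Theta$ to $\R\times\{1/R\le|b|\le R\}$, apply Plancherel's theorem in $a$, and substitute $\xi=\tau b$. The left side is at most
\[
\int_{\R^m}|U(\xi)|^2\int_{|\xi|/R\le|\tau|\le R|\xi|}\frac{|\wh G(\tau)|^2}{|\tau|^{m}}\,d\tau\,d\xi
\le Cs\int_{\R^m}\frac{|U(\xi)|^2\,d\xi}{(1+|\xi|^2/\La)^{m}},
\]
because $d\tau/|\tau|$ gives mass $4\log R$ to the range of $\tau$.

Next, $(1+|\xi|^2/\La)^{-m}\le\prod_{l=1}^m(1+\xi_l^2/\La)^{-1}$. Taking the Fourier transform of this product bounds the last integral by
\[
\pi^m\La^{m/2}\iint|u(x)u(\wt x)|\,e^{-\sqrt\La\,|x-\wt x|_1}\,d\mu(x)\,d\mu(\wt x).
\]
Tile $\R^m$ by cubes of side $\La^{-1/2}$. By \textbf{(a.2)}, $\La^{m/2}\int e^{-\sqrt\La|x-\wt x|_1}d\mu(\wt x)\le C$ for every $x$. The inequality $2|u(x)u(\wt x)|\le u(x)^2+u(\wt x)^2$ now completes the proof.
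\end{proof}

For two parameters $\beta,\wt\beta$ and a function $G$, write
\[
\Delta G(x):=G(\wt\beta'z)-G(\beta'z),\qquad \Delta_k:=\Delta f_k .
\]
The laws $P_\beta$ and $P_{\wt\beta}$ may be nearly singular. We show that, as far as $J$ weights can tell, their difference can still be imitated by a signed measure of small mass.

\begin{lem}\label{lem:key}
Assume \textbf{(a.1)} and \textbf{(a.2)}. There is $c_1>0$ with the following property. Let $0<\eta\le1$ and $J\ge1$, let $v\in\R^p$ be a unit vector, and let $V\subset L_2(\mu)$ be a subspace of dimension at most $J$. Then there are $\beta,\wt\beta\in\Theta$ with $\wt\beta-\beta=c_1r(\eta,J)v$, and functions $\nu_k\in L_2(\mu)$, such that
\[
\nu_k-\Delta_k\perp V\quad\text{for all }k,\qquad \sum_k\|\nu_k\|_1\le\eta .
\]
\end{lem}
\begin{proof}
Put $\delta=c_1r(\eta,J)\le3c_1$, and fix a closed ball $\Theta_0$ in the interior of $\Theta$. For small $c_1$, we have $\delta\le1$ and $\wt\beta=\beta+\delta v\in\Theta$ for all $\beta\in\Theta_0$. Call $\sum_k\|\nu_k\|_1$ the cost. By Lemma \ref{lem:pois}(i), the choice $\nu_k=\Delta_k$ costs at most $C\delta\sqrt\La$.

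For a second choice, take a real Schwartz function $\phi$ with $0\le\wh\phi\le1$, $\wh\phi=1$ on $[-1,1]$, and $\wh\phi=0$ outside $[-2,2]$. Put $\phi_\omega(t)=\omega\phi(\omega t)$. Given $\omega\ge1$, let $\Omega=\max(\omega,1/\delta)$ and decompose, for $k\in\cK$,
\[
f_k=f_k*\phi_\omega+G_k+H_k,\qquad G_k:=f_k*(\phi_\Omega-\phi_\omega),\quad H_k:=f_k-f_k*\phi_\Omega .
\]
Let $\Pi$ be the orthogonal projection on $V$, and set
\[
\nu_k:=\begin{cases}\Delta(f_k*\phi_\omega)+\Pi\Delta G_k+\Pi\Delta H_k,&k\in\cK,\\ \Delta_k,&k\notin\cK.\end{cases}
\]
Then $\nu_k-\Delta_k\perp V$. The indices outside $\cK$ cost at most $C\delta$. Since $\sum_kf_k=1$, we have $\sum_k|f_k*\dot\phi_\omega|\le\int|\dot\phi_\omega|\le C\omega$. Hence the terms $\Delta(f_k*\phi_\omega)$ together cost at most $C\delta\omega$.

For the projected terms, note that $\wh G_k$ and $\wh H_k$ vanish on $[-\omega,\omega]$. Moreover, $\wh G_k$ vanishes for $|\tau|\ge2/\delta$, and $\wh H_k$ vanishes for $|\tau|\le1/\delta$. Therefore
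\begin{equation}\label{eq:mult}
\delta|\tau\wh G_k(\tau)|+|\wh H_k(\tau)|\le3\min(1,\delta|\tau|)\,|\wh f_k(\tau)|\,\I(|\tau|\ge\omega).
\end{equation}
Let $(u_j)$ be an orthonormal basis of $V$. For each of the two terms of $\Delta H_k$, apply Lemma \ref{lem:avg} to $H_k$ and $u_j$. For
\[
\Delta G_k=\int_0^\delta(v'z)\,\dot G_k\big((\beta+sv)'z\big)\,ds,
\]
use Minkowski's inequality and apply the lemma to $\dot G_k$ and $(v'z)u_j$. Summing the squares over $j$, and using (\ref{eq:mult}) and Lemma \ref{lem:pois}(iii), we obtain
\[
\Big(\int_{\Theta_0}\|\Pi\Delta G_k+\Pi\Delta H_k\|_2^2\,d\beta\Big)^{1/2}\le\frac{C\sqrt J}{\La}\,s(\omega),
\]
where
\[
s(\omega):=\sup_{\tau\ge\omega}\frac{\min(1,\delta\tau)\,\tau^{(1-m)/2}}{1+\tau^2/\La}.
\]
The set $\cK$ has at most $C\La$ elements, and $\|\cdot\|_1\le\|\cdot\|_2$. Thus the cost is at most $C\{\delta\omega+\sqrt J\,s(\omega)\}$ on average over $\Theta_0$, and hence for some $\beta\in\Theta_0$.

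If $m\ge3$, take $\omega=J^{1/(m-1)}$, so that $\sqrt J\,s(\omega)\le\sqrt J\,\delta\omega^{(3-m)/2}=\delta\omega$. If $m=2$, take $\omega=1$. Bounding $\min(1,\delta\tau)$ by $\sqrt{\delta\tau}$ or by $\delta\tau$ then gives $s(1)\le\min(\sqrt\delta,\delta\La^{1/4})$. The cheaper of our two choices therefore costs at most $C$ times
\[
\begin{cases}
\delta\sqrt\La,&m=1,\\
\min\{\delta\sqrt\La,\ \delta J^{1/2}\La^{1/4},\ \sqrt{J\delta}\},&m=2,\\
\min\{\delta\sqrt\La,\ \delta J^{1/(m-1)}\},&m\ge3.
\end{cases}
\]
Finally, $\delta$ is at most $3c_1$ times the largest term of $r(\eta,J)$. In each case the cost is thus at most $C\sqrt{c_1}\,\eta$, which is at most $\eta$ for small $c_1$.
\end{proof}

\subsection{Lower bounds for the bias}\label{sec:lower}
We now turn the signed measure of Lemma \ref{lem:key} into contamination. This is direct in the Huber model. In the response model the added mass must be dominated by the design law, which takes an extra step.

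\begin{thm}\label{thm:lower}
Assume \textbf{(a.1)} and \textbf{(a.2)}. Let $0<\eps\le1$, let $d$ be any weight function with $J\ge1$ components, and let $v$ be a unit vector. In each of the following cases there are $\beta$ and $\wt\beta=\beta+\delta v$ in $\Theta$, and laws $P,\wt P$ with $P^X=\wt P^X$ and $S_d(P)=S_d(\wt P)$:
\begin{itemize}
\item[(i)] $P\in\cH_\eps(\beta)$, $\wt P\in\cH_\eps(\wt\beta)$, and $\delta\ge c\,r(\eps,J)$;
\item[(ii)] $P\in\cR_\eps(\beta)$, $\wt P\in\cR_\eps(\wt\beta)$, and $\delta\ge c\,r(\eps/J,J)$. Here $Y$ has finite mean under both laws.
\end{itemize}
Consequently, every histogram functional has maximum bias at least $\delta/2$ in the direction $v$.
\end{thm}
\begin{proof}
(i) Apply Lemma \ref{lem:key} to the span of the $d_j$, with $\eta=\eps/2$. Since $\sum_k\Delta_k=0$, the function $\sum_k\nu_k$ integrates to zero against each $d_j$. After subtracting it from $\nu_0$, we have
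\[
\sum_k\nu_k=0,\qquad\sum_k\|\nu_k\|_1\le\eps,\qquad\int d_j(\nu_k-\Delta_k)\,d\mu=0 .
\]
Let $\nu^\pm$ be the measures on pairs $(x,k)$ whose $\mu$-densities are the positive and negative parts $\nu_k^\pm(x)$. They have the same $x$-marginal and the same mass $s\le\eps/2$. With $s_0=\eps-(1-\eps)s\ge0$, the laws
\[
P=(1-\eps)(P_\beta+\nu^+)+s_0P_\beta,\qquad
\wt P=(1-\eps)(P_{\wt\beta}+\nu^-)+s_0P_\beta
\]
have the required properties.

(ii) Both laws will have marginal $\mu$. We may therefore discard components of $d$ until the rest are linearly independent in $L_2(\mu)$; if none remains, no contamination is needed. Put $\eta=\eps/(2J)$. Consider vector functions $g$, with as many components as $d$, such that
\[
|g(x)|_1\le1\ \text{ a.e.},\qquad \|g_j\|_1\le\eta\ \text{ for all }j .
\]
They form a weakly compact subset of $L_2$. Choose one that maximizes $|\det M|$, where $M=\int d(x)g(x)'\,d\mu$. The maximum is positive, since a small multiple of $d$ is admissible. Put $u=M^{-1}d$, so that $\int u_jg_l\,d\mu=\I(j=l)$. Replacing $g_j$ by another function $\wt g_j$ multiplies the determinant by $\int u_j\wt g_j\,d\mu$.

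We claim that $|u_j|\le1/\eta$ a.e.\ on $\{|g|_1<1/2\}$. If this failed on a subset $A$ of positive measure, then
\[
\wt g_j=(1-s)g_j+s\eta\,\mathrm{sign}(u_j)\,\I_A/\mu(A)
\]
would be admissible for small $s>0$ and would give $\int u_j\wt g_j\,d\mu>1$. This contradicts maximality.

Set $e=\min(1,2|g|_1)$ and $w=1-e$. Then $\int e\,d\mu\le\eps$, $|g|_1\le e$ and $|wu_j|\le1/\eta$. None of these functions depends on $\beta$, so we may apply Lemma \ref{lem:key} to the span of the $wu_j$. The numbers
\[
c_{jk}:=\int wu_j\Delta_k\,d\mu=\int wu_j\nu_k\,d\mu
\]
satisfy $\sum_kc_{jk}=0$ by the first expression, and $\sum_k|c_{jk}|\le1$ by the second. Hence $\sigma_k:=\sum_jc_{jk}g_j$ satisfies
\begin{equation}\label{eq:sigma}
\sum_k\sigma_k=0,\qquad\sum_k|\sigma_k|\le e,\qquad\int d_j(\sigma_k-w\Delta_k)\,d\mu=0 .
\end{equation}
Let $e_0=e-\sum_k\sigma_k^+=e-\sum_k\sigma_k^-\ge0$. Define $P$ and $\wt P$ by the conditional pmf's
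\begin{equation}\label{eq:pair}
wf_k(\beta'z)+\sigma_k^++e_0\I(k=0)\quad\text{and}\quad wf_k(\wt\beta'z)+\sigma_k^-+e_0\I(k=0).
\end{equation}
These laws lie in the stated neighborhoods. The pmf's differ by $\sigma_k-w\Delta_k$, so the histograms agree. The means are finite because $|c_{jk}|\le\|\Delta_k\|_1/\eta$.

In both cases a histogram functional has $T(P)=T(\wt P)$, which gives the last assertion.
\end{proof}

\begin{cor}\label{cor:sample}
In the setting of Theorem \ref{thm:lower}, suppose that $\theta\mapsto S_d(P_\theta)$ is injective on $\Theta$. Let $\wh\beta_n$ minimize over $\Theta$ the sample pmf criterion, or the sample df criterion. There are $\beta,\theta^*\in\Theta$ and a law in $\cR_\eps(\beta)$ such that, under iid sampling from that law, $\wh\beta_n\to\theta^*$ almost surely and $|v'(\theta^*-\beta)|\ge c\,r(\eps/J,J)$.
\end{cor}
\begin{proof}
When $P^X=\mu$, the population criterion is $\|s(P)-s(P_\theta)\|_2^2$. Here $s=S_d$ in the pmf case, and $s(P)=(\E_P[d_j(X)\I(Y>k)])_{j,k}$ in the df case. Take $P,\wt P$ from Theorem \ref{thm:lower}(ii) at level $\eps/2$, and let $\theta^*$ minimize their common criterion.

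Mix each law with a fraction $t=\eps/2$ of $P_{\theta^*}$. The mixtures lie in $\cR_\eps(\beta)$ and $\cR_\eps(\wt\beta)$. Up to an additive constant, both have the criterion
\[
(1-t)\|s(P)-s(P_\theta)\|_2^2+t\|s(P_{\theta^*})-s(P_\theta)\|_2^2,
\]
whose unique minimizer is $\theta^*$. The sample criterion is the squared norm of an average of iid $\ell_2$-valued terms, which have integrable norm and are uniformly Lipschitz in $\theta$. By the strong law in Hilbert space and compactness, it converges uniformly on $\Theta$ almost surely. Thus $\wh\beta_n\to\theta^*$ under both mixtures. One of $\beta,\wt\beta$ is at least $\delta/2$ from $\theta^*$ in the direction $v$.
\end{proof}

\begin{rem}\label{rem:smooth}
Fixed smooth weights gain nothing from large counts, even when $m\le2$. Assume \textbf{(a.1)} and \textbf{(a.3)}, and let each $d_j\varphi$ be Lipschitz; an example is $d(x)=z$ on a uniform design. Integration by parts in $x_1$ and $\sum_kf_k=1$ give
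\[
\sum_k\Big|\int d_j\,(v'z)\dot f_k(\beta'z)\,d\mu\Big|\le C_d,
\]
where $C_d$ depends on $d$ and $\varphi$ but not on $\La$. Hence $\sum_k|\Pi\Delta_k|\le C_d\delta$ pointwise, where $\Pi$ projects on the span of the $d_j$. Then (\ref{eq:sigma}) holds with $e=\eps$, $\sigma_k=(1-\eps)\Pi\Delta_k$ and $\delta=c_d\eps$. Since $e$ is constant, the laws (\ref{eq:pair}) belong to both kinds of neighborhood. The bias is therefore at least $c_d\eps/2$ in both models.
\end{rem}

\subsection{Effect of a cluster of outliers}\label{sec:cluster}
The centering in (\ref{eq:L}) uses the observed predictors. If these can be contaminated, a small cluster takes control of the criterion, even though it lies inside the design cube.

\begin{thm}\label{thm:cluster}
Assume \textbf{(a.1)} and \textbf{(a.3)}, and let $C\La^{-1/4}\le\eps\le1$ with $C$ large enough. For every $J$, every weight function $d\not\equiv0$ and every $\beta\in\Theta$, there is $P\in\cH_\eps(\beta)$ such that all minimizers of $\cL(\cdot\,;P)$ over $\Theta$ are at distance at least $c$ from $\beta$.
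\end{thm}
\begin{proof}
The hypothesis forces $\La$ to be large. Scale $d$ so that $\sup|d|=1$, and choose $x_0$ with $|d(x_0)|\ge1/2$. The set $\Theta$ contains a segment of some length $4c_2$ parallel to the intercept axis. One endpoint $\theta^*$ satisfies $|(\theta^*-\beta)'z_0|\ge2c_2$. Let $y_0=\lfloor\La\exp(z_0'\theta^*)\rfloor$, and contaminate $P_\beta$ with the point mass at $(x_0,y_0)$.

The variable $\theta'Z$ has a bounded density on $[-R,R]$, so Lemma \ref{lem:pois}(ii) gives $\int f_k(\theta'z)\,d\mu\le C/\La$. The columns $W_k\in\R^J$ of $S_d(P_\beta)-S_d(P_\theta)$ thus satisfy $|W_k|\le C/\La$ and $\sum_k|W_k|\le2$. Expanding (\ref{eq:L}), we get, uniformly in $\theta$,
\[
\cL(\theta;P)=\eps^2|d(x_0)|^2\Big\{1-2f_{y_0}(\theta'z_0)+\sum_kf_k(\theta'z_0)^2\Big\}+O(1/\La).
\]
At $\theta^*$ the count $y_0$ is a mode, so the braces are at most $1-f_{y_0}(z_0'\theta^*)\le1-c\La^{-1/2}$. If $|(\theta-\theta^*)'z_0|\ge c_2$, they are at least $1-C/\La$ by Chebyshev's inequality. Since $\eps^2\La^{-1/2}$ exceeds a large multiple of $1/\La$, no such $\theta$ is a minimizer. Every minimizer therefore has $|(\theta-\beta)'z_0|\ge c_2$.
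\end{proof}

For this reason, the upper bound uses the criterion centered at the design law,
\begin{equation}\label{eq:L0}
\cL_0(\theta;P):=\|S_d(P)-S_d(P_\theta)\|_2^2 .
\end{equation}
It equals (\ref{eq:L}) whenever $P^X=\mu$, and in particular on $\cR_\eps(\beta)$.

\section{Optimal weights}\label{sec:upper}
\subsection{Construction of the weights}
Assume \textbf{(a.1)} and \textbf{(a.3)} throughout this section. Each weight will be supported on a thin column parallel to the first axis and will oscillate with a quadratic phase. Write $x=(x_1,y)$ and $b=(b_1,\bar b)$ with $y,\bar b\in\R^{m-1}$. Put $g=\bar b/b_1$ and $M=1+4\max_\Theta|g|$.

Fix smooth functions $\chi$ and $\psi$ with values in $[0,1]$. The function $\chi$ has compact support in $(0,1)$ and equals $1$ on $[1/5,4/5]$. The function $\psi$ has compact support in $(-1/2,1/2)^{m-1}$ and equals $1$ on $\{|s|\le1/4\}$.

Fix affinely independent points $o_1,\dots,o_m\in(0,1)^{m-1}$. For a small constant $h_0$, the cubes $U_l$ of side $h_0$ centered at these points are disjoint and lie in the unit cube. Given an integer $N\ge1$, divide each $U_l$ into $N^{m-1}$ cubes of side $h=h_0/N$. Let $y_j$, $1\le j\le mN^{m-1}$, be their centers. For a frequency $\omega\ge1$, define
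\begin{equation}\label{eq:weights}
d_j(x):=\frac{\chi(x_1)}{\varphi(x)}\,\psi\Big(\frac{y-y_j}{h}\Big)\cos\Big\{\omega\Big(x_1^2+\frac{M|y-y_j|^2}{h}\Big)\Big\}.
\end{equation}
The supports are disjoint, so $\sum_j|d_j|\le C_0$. When $m=1$, we take $N=1$ and the single weight $\chi(x)\cos(\omega x^2)/\varphi(x)$; integrals over $\R^0$ then mean evaluation.

We use two standard estimates. The first is van der Corput's lemma \citep[Chapter VIII, \S1.2]{Stein}. Let $\Phi$ be real and smooth on an interval $I$, with $|\Phi^{(l)}|\ge\lambda$. If $l=2$, or if $l=1$ and $\dot\Phi$ is monotone, then
\begin{equation}\label{eq:vdc}
\Big|\int_IEe^{i\Phi}\Big|\le C\lambda^{-1/l}\Big(\sup_I|E|+\int_I|\dot E|\Big).
\end{equation}
The second is quadratic stationary phase \citep[Lemma 7.7.3]{Hormander}. For smooth $\alpha$ supported in a fixed ball of $\R^{m-1}$, and $\sigma\ge1$,
\begin{equation}\label{eq:sp}
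\Big|\sigma^{(m-1)/2}\int\alpha(w)e^{i\sigma|w|^2}dw-(\sqrt\pi\,e^{i\pi/4})^{m-1}\alpha(0)\Big|\le\frac{C}{\sigma}\|\alpha\|_{C^{m+2}} .
\end{equation}

The first lemma shows that an affine change of variable always alters a quadratic oscillation noticeably.

\begin{lem}\label{lem:chirp}
Let $I_0=[2/5,3/5]$, $C_1\ge1$ and $0<\delta\le C_1$. Let $B,\wt B$ be complex functions on $I_0$ with $C^1$ norms at most $C_1$, such that $|B|\ge1/C_1$ and $|B-\wt B|\le C_1\delta$. Suppose that
\[
1/C_1\le\alpha_1\le C_1,\qquad \delta/C_1\le|\alpha_1-1|+|\alpha_0|\le C_1\delta .
\]
Put $F(u)=\re(B(u)e^{i\omega u^2})$ and $\wt F(u)=\re(\wt B(u)e^{i\omega(\alpha_1u+\alpha_0)^2})$. Then
\[
\int_{I_0}(F-\wt F)^2\ge c\min(1,\omega\delta)^2\qquad\text{for all }\omega\ge C,
\]
where $c$ and $C$ depend only on $C_1$.
\end{lem}
\begin{proof}
Let $q(u)=(\alpha_1u+\alpha_0)^2-u^2$, so that $|q|+|\dot q|\le C\delta$ on $I_0$. The affine function $\dot q=2(\alpha_1^2-1)u+2\alpha_1\alpha_0$ has modulus at least $c\delta$ at an endpoint of $I_0$. Hence $|\dot q|\asymp\delta$ on an interval $I\subset I_0$ of length $1/20$.

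Suppose first that $\omega\delta\ge K$, where $K\ge1$ is a large constant. We have
\[
2F^2=|B|^2+\re(B^2e^{2i\omega u^2}),\qquad
2F\wt F=\re(\overline B\wt Be^{i\omega q})+\re(B\wt Be^{i\omega(2u^2+q)}).
\]
The second derivative of $2u^2+q$ is at least $2$. By (\ref{eq:vdc}),
\[
\int_I(F-\wt F)^2\ge\int_IF^2-2\Big|\int_IF\wt F\Big|\ge c-C\omega^{-1/2}-C/K .
\]
This proves the claim once $K$ and $\omega$ are large. Fix such a $K$.

Suppose next that $\omega\delta<K$. Put $E=B(1-e^{i\omega q})$. Then $|E|+|\dot E|\le C\omega\delta$ and $F-\wt F=\re(Ee^{i\omega u^2})+O(\delta)$. Over any interval of length $L$, the integral of $|1-e^{is}|^2$ is at least $2L-4|\sin(L/2)|\ge c\min(L,L^3)$. The substitution $s=\omega q(u)$ therefore gives $\int_I|E|^2\ge c\min(1,\omega\delta)^2$. Using (\ref{eq:vdc}) as for $F^2$, we find
\[
\int_I(F-\wt F)^2\ge c\min(1,\omega\delta)^2-C(\omega^{-1/2}+\omega^{-2})(\omega\delta)^2 .
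\]
Since $\omega\delta\le K\min(1,\omega\delta)$, the first term dominates for large $\omega$.
\end{proof}

Let $\rho_j(\cdot,\beta)$ be the density of the image of the signed measure $d_j\,d\mu$ under $x\mapsto\beta'z$. It vanishes outside $[-R,R]$, and
\begin{equation}\label{eq:Srho}
S_d(P_\beta)_{jk}=\int\rho_j(t,\beta)f_k(t)\,dt .
\end{equation}
For distinct $\beta,\theta\in\Theta$, write
\[
\delta=|\beta-\theta|,\quad\bar\delta=\min(1,\omega\delta),\quad A=(h/\omega)^{(m-1)/2},\quad
\Psi_j=\rho_j(\cdot,\beta)-\rho_j(\cdot,\theta).
\]

\begin{lem}\label{lem:radon}
There are constants $h_0>0$ and $\omega_0\ge1$ such that the following holds whenever $\omega\ge\omega_0N$. For every $j$,
\[
|\Psi_j|\le CA\bar\delta,\qquad|\dot\Psi_j|\le CA\omega\bar\delta .
\]
For at least $N^{m-1}$ indices $j$, we also have $\int\Psi_j^2\,dt\ge cA^2\bar\delta^2$.
\end{lem}
\begin{proof}
Put $\xi=(t-a-\bar b'y_j)/b_1$. Substituting $y=y_j+hs$ gives
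\[
\rho_j(t,\beta)=\frac{h^{m-1}}{b_1}\int\chi(\xi-hg's)\psi(s)\cos\big\{\omega[(\xi-hg's)^2+Mh|s|^2]\big\}\,ds .
\]
Define
\[
H=M\,\mathrm{Id}+hgg',\quad s^*=\frac{\xi g}{M+h|g|^2},\quad\gamma=\Big(1+\frac{h|g|^2}{M}\Big)^{-1/2},\quad\zeta=\gamma\xi .
\]
The expression in square brackets equals $\zeta^2+h(s-s^*)'H(s-s^*)$, and $\xi-hg's^*=\gamma\zeta$. With $\sigma=\omega h\ge\omega_0h_0$ and $s=s^*+H^{-1/2}w$, we obtain
\begin{equation}\label{eq:rho}
\rho_j(t,\beta)=A\,\re\big(B_j(t,\beta)e^{i\omega\zeta^2}\big),\qquad
B_j:=\frac{\sigma^{(m-1)/2}}{b_1\sqrt{\det H}}\int\alpha(w)e^{i\sigma|w|^2}dw,
\end{equation}
where $\alpha(w)=\chi(\gamma\zeta-hg'H^{-1/2}w)\,\psi(s^*+H^{-1/2}w)$.

For $|t|\le R$, the function $\alpha$ is supported in a fixed ball, and its derivatives of each order in $(w,t,\beta)$ are uniformly bounded. The phase $\sigma|w|^2$ does not involve $(t,\beta)$. Differentiating under the integral and applying (\ref{eq:sp}), we see that $B_j$ and its derivatives up to order two in $(t,\beta)$ are bounded by $C$. The derivatives of $\rho_j$ of order $l\le2$ are thus bounded by $CA\omega^l$. Since $\Theta$ is convex, the two upper bounds follow.

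Take $h_0$ small enough that $\gamma\ge3/4$. If $\zeta\in I_0$, then $\xi\in[0,1]$, $|t|\le R$, $\gamma\zeta\in[1/5,4/5]$ and $|s^*|\le1/4$. So $\alpha(0)=1$, and (\ref{eq:sp}) gives $|B_j|\ge c$ when $\omega_0h_0$ is large.

Let a tilde mark quantities computed from $\theta$ at the same $t$. Then
\[
\wt\xi=\xi+\frac{(\beta-\theta)'(1,\xi,y_j')'}{\wt b_1}=(1+e_1)\xi+e_0,
\]
where $1+e_1=b_1/\wt b_1$ and $e_0=(\beta-\theta)'(1,0,y_j')'/\wt b_1$. By affine independence,
\[
|b_1-\wt b_1|+\max_l|(\beta-\theta)'(1,0,o_l')'|
\]
is a norm of $\beta-\theta$. Choose $l$ attaining the maximum. Replacing $o_l$ by a point of $U_l$ changes the corresponding term by $O(h_0\delta)$. For small $h_0$, we thus have $|e_0|+|e_1|\asymp\delta$ for all $N^{m-1}$ centers $y_j\in U_l$.

Moreover, $\wt\gamma/\gamma=1+O(h_0\delta)$. For these $j$ and small $h_0$, it follows that $\wt\zeta=\alpha_1\zeta+\alpha_0$ with
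\[
\alpha_1=(\wt\gamma/\gamma)(1+e_1)\asymp1,\qquad\alpha_0=\wt\gamma e_0,\qquad|\alpha_1-1|+|\alpha_0|\asymp\delta .
\]
Fix $h_0$, and then take $\omega_0$ large. Apply Lemma \ref{lem:chirp} to (\ref{eq:rho}) in the variable $u=\zeta$. Since $dt/du=b_1/\gamma\asymp1$, the lower bound follows.
\end{proof}

\subsection{MD estimation with the oscillating weights}
Poisson noise blurs $\Psi_j$ on the scale $\La^{-1/2}$, so frequencies up to a small multiple of $\sqrt\La$ survive. Norms of arrays are taken entrywise.

\begin{lem}\label{lem:flat}
There is a constant $\kappa>0$ such that, if $\omega_0N\le\omega\le\kappa\sqrt\La$, the array $W=S_d(P_\beta)-S_d(P_\theta)$ satisfies
\[
\|W\|_\infty\le\frac{CA\bar\delta}{\La},\qquad\|W\|_2^2\ge\frac{cN^{m-1}A^2\bar\delta^2}{\La}.
\]
\end{lem}
\begin{proof}
The first bound follows from (\ref{eq:Srho}) and Lemmas \ref{lem:pois}(ii) and \ref{lem:radon}.

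For small $\kappa$, the hypothesis forces $\La\ge2e^R$. Let $|t|\le R$ and $k=\lfloor\La e^t\rfloor\in\cK$. The function $kf_k$ is the density of $T_k=\log(G/\La)$, where $G$ has the gamma law with shape $k$ and unit scale. The mean of $\log G$ is within $1/k$ of $\log k$, and its variance is $\sum_{l\ge k}l^{-2}\le2/k$. Hence $\E|T_k-t|\le C\La^{-1/2}$, and
\[
|kW_{jk}-\Psi_j(t)|=|\E\Psi_j(T_k)-\Psi_j(t)|\le C\kappa A\bar\delta .
\]
Each $k$ corresponds to an interval of values of $t$ of length at most $1/k$. Integrating over $[-R,R]$, we get
\[
\int\Psi_j^2\,dt\le C\La\sum_kW_{jk}^2+C\kappa^2A^2\bar\delta^2 .
\]
For small $\kappa$, the last term is at most half the lower bound of Lemma \ref{lem:radon}. Summing over the $N^{m-1}$ indices supplied by that lemma proves the claim.
\end{proof}

\begin{thm}\label{thm:upper}
Assume \textbf{(a.1)} and \textbf{(a.3)}. There is a constant $\eps_0>0$ with the following property. For all $0<\eps\le\eps_0$, $\La\ge1$ and $J\ge p$, there is a weight function with $J$ components such that, whenever $\beta\in\Theta$ and $P$ is within total variation distance $\eps$ of $P_\beta$, every minimizer $\theta$ of $\cL_0(\cdot\,;P)$ over $\Theta$ satisfies
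\[
|\theta-\beta|\le C\,r(\eps,J).
\]
\end{thm}
\begin{proof}
Unused components of $d$ are set to zero. Let $E=S_d(P)-S_d(P_\beta)$ and $W=S_d(P_\beta)-S_d(P_\theta)$. The weights below satisfy $\sum_j|d_j|\le C$, so $\|E\|_1\le C\eps$. Since $\theta$ is a minimizer, $\|E+W\|_2^2\le\|E\|_2^2$. Therefore
\begin{equation}\label{eq:basic}
\|W\|_2^2\le2\|E\|_1\|W\|_\infty\le C\eps\|W\|_\infty .
\end{equation}

Suppose first that $\kappa\sqrt\La\ge\omega_0$. Use the weights (\ref{eq:weights}) with $\omega_0N\le\omega\le\kappa\sqrt\La$. Lemma \ref{lem:flat} and (\ref{eq:basic}) give $N^{m-1}A\bar\delta\le C\eps$, that is,
\begin{equation}\label{eq:final}
\min(1,\omega\delta)\le C_2\,\eps\,(\omega/N)^{(m-1)/2}.
\end{equation}
Whenever the right side is less than one, it bounds $\omega\delta$.

For $m=1$, take $\omega=\kappa\sqrt\La$. For small $\eps_0$, this gives $\delta\le C\eps\La^{-1/2}$.

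For $m\ge2$, take
\[
N=\Big\lfloor\min\big\{(J/m)^{1/(m-1)},\ \kappa\sqrt\La/\omega_0\big\}\Big\rfloor\ge1 .
\]
At most $J$ weights are then used, and $1/N\le C(J^{-1/(m-1)}+\La^{-1/2})$. If $m\ge3$, take $\omega=\omega_0N$. For small $\eps_0$, (\ref{eq:final}) gives $\delta\le C\eps/N\le Cr(\eps,J)$. If $m=2$, take
\[
\omega=\min\big\{\kappa\sqrt\La,\ N/(2C_2\eps)^2\big\},
\]
which is at least $\omega_0N$ for small $\eps_0$. The right side of (\ref{eq:final}) is at most $1/2$, and so
\[
\delta\le\frac{C_2\eps}{\sqrt{N\omega}}\le C\Big(\frac{\eps}{N^{1/2}\La^{1/4}}+\frac{\eps^2}{N}\Big)\le Cr(\eps,J).
\]

It remains to treat $\kappa\sqrt\La<\omega_0$, where $\La$ is bounded and $r(\eps,J)\asymp\eps$. Take $d(x)=z/\varphi(x)$, and let $W_k\in\R^p$ be the columns of $W$. Then
\[
\sum_kk\,(\beta-\theta)'W_k=\La\int_{[0,1]^m}(\beta-\theta)'z\,\big(e^{\beta'z}-e^{\theta'z}\big)\,dx\ge c\delta^2 .
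\]
Also $\sum_kk^2|W_k|\le C\delta$, because $\sum_kk^2|\dot f_k|$ is bounded on $[-R,R]$. For a large constant $K$, it follows that $\sum_{k\le K}k|W_k|\ge c\delta/2$, and hence $\|W\|_2\ge c\delta$. Since (\ref{eq:basic}) implies $\|W\|_2\le C\eps$, the proof is complete.
\end{proof}

By the uniform convergence used in Corollary \ref{cor:sample}, the same bound holds almost surely for every limit point of the sample minimizers under iid sampling from $P$. We can now combine the two sides.

\begin{thm}\label{thm:main}
Assume \textbf{(a.1)} and \textbf{(a.3)}, and let $\La\ge1$ and $0<\eps\le\eps_0$. Let $\mathcal T_J$ be the class of all histogram functionals, over all weight functions with $J$ components.
\begin{itemize}
\item[(i)] For every $J\ge p$,
\[
\inf_{T\in\mathcal T_J}\Bias(T;\cH_\eps)\asymp r(\eps,J).
\]
The rate is attained by minimizing (\ref{eq:L0}).
\item[(ii)] For $J=p$ and contamination of the responses only,
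\[
\inf_{T\in\mathcal T_p}\Bias(T;\cR_\eps)\asymp
\begin{cases}\eps\La^{-1/2},&m=1,\\ \eps\La^{-1/4}+\eps^2,&m=2,\\ \eps,&m\ge3.\end{cases}
\]
The rate is attained by minimizing Kim's pmf criterion (\ref{eq:L}).
\item[(iii)] Over all functionals, the minimax bias has order $\eps\La^{-1/2}$ in both models. The infimum in (i) has this order if and only if $J$ is at least of order $\La^{(m-1)/2}$.
\end{itemize}
\end{thm}
\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{thm:lower} and \ref{thm:upper}, since $r(\eps/p,p)\asymp r(\eps,p)$ and $\cL=\cL_0$ on $\cR_\eps(\beta)$.

The unrestricted rate in (iii) is the usual benchmark, and we verify it for completeness. The upper bound is Theorem \ref{thm:upper} with $J$ large. For the lower bound, take $|\wt\beta-\beta|=c\eps\La^{-1/2}$, so that $\sum_k|\Delta_k|\le\eps$ by Lemma \ref{lem:pois}(i). With $e=\eps$ and $\sigma_k=(1-\eps)\Delta_k$, the two laws in (\ref{eq:pair}) coincide and belong to both kinds of neighborhood. The last assertion follows from (i) and (\ref{eq:rate}).
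\end{proof}

\begin{rem}
The optimal weights use $\varphi$, $\Theta$ and $\La$, and also $\eps$ when $m=2$. They are chosen for bias alone. We do not claim that they are efficient, or that they satisfy the conditions imposed by \cite{Kim} for asymptotic normality.
\end{rem}

\section{Conclusion}
We determined, up to constants and under \textbf{(a.1)} and \textbf{(a.3)}, how far the maximum bias of MD estimation for Poisson regression can be reduced by changing its weights and its distance. With the original number of weights, large counts can be exploited fully with one predictor and partly with two. With three or more predictors they bring no gain in order. Reaching the unrestricted rate then requires a number of histograms that grows with the counts, or a procedure outside this class, for example one based on residuals. Two questions are left open: the exact dependence on a growing $J$ when only the responses are contaminated, and the efficiency that is compatible with the optimal bias.

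\begin{thebibliography}{99}
\bibitem[Awasthi et~al.(2022)]{ADKS} Awasthi, P., Das, A., Kong, W. and Sen, R. (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.
\bibitem[Baraud and Chen(2020)]{BC} Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.
\bibitem[Barron(1993)]{Barron} Barron, A.~R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 930--945.
\bibitem[Beck and Chen(1987)]{BeckChen} Beck, J. and Chen, W.~W.~L. (1987). \emph{Irregularities of Distribution}. Cambridge University Press.
\bibitem[Chen et~al.(2018)]{CGR} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
\bibitem[Cho et~al.(2025)]{CLG} Cho, M., Luo, Y. and Gao, C. (2025). Robust confidence intervals for a binomial proportion: local optimality and adaptivity. arXiv:2509.05568.
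\bibitem[Donoho and Liu(1988)]{DL} Donoho, D.~L. and Liu, R.~C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\bibitem[He and Simpson(1993)]{HS} He, X. and Simpson, D.~G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\bibitem[H\"ormander(1983)]{Hormander} H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\bibitem[Huber(1964)]{Huber} Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem[Jana et~al.(2025)]{JRBG} Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.
\bibitem[Kim(2016)]{Kim} Kim, J. (2016). Robust and efficient estimation for count data using $L_2$ optimization. arXiv preprint, first posted June 2016.
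\bibitem[Kolountzakis(2007)]{Kol} Kolountzakis, M.~N. (2007). The discrepancy of a needle on a checkerboard. arXiv:0711.1940.
\bibitem[Koul(2002)]{Koul} Koul, H.~L. (2002). \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd ed. Springer.
\bibitem[Li(1991)]{Li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\bibitem[Natterer(1986)]{Natterer} Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.
\bibitem[Stein(1993)]{Stein} Stein, E.~M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.
\end{thebibliography}

\end{document}
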